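# Redundant Task Allocation on Networks: Invitations Preserve the Requester's Optimal Guarantee Exactly for Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a requester who reaches workers through other workers' invitations. Each worker has a private cost and a private distribution of execution quality. Qualities are independent and are verified after execution. The requester may randomise and may hire redundantly, and she keeps the best set of outputs from a known downward-closed family. We ask for which $\alpha$ she can guarantee herself expected utility $\alpha V-C$, where $V$ and $C$ are the expected quality and cost of any adaptive hiring policy that knows every reachable worker's type. When no invitations are needed, the best $\alpha$ is $1-1/e$ for every family. We prove that an individually rational, ex post incentive compatible mechanism can attain $1-1/e$ on all networks if and only if the family is a matroid. For one task or several identical tasks, we attain it in dominant strategies and never run a deficit. Beyond matroids the loss can be complete: for every $\alpha>0$, some hierarchy of tasks and subtasks makes $\alpha$ unattainable. The results extend to every positive weight on the cost.

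## 1 Introduction

A requester who knows only a few workers can ask them to invite others. Since the newcomers compete with their inviters, the mechanism must protect anyone who invites. Zhang, Zhang and Zhao [2022] did this for a single task with uncertain execution. They describe each worker by a *probability of quality* (PoQ), and their PEV-based Diffusion Mechanism pays the chosen worker according to her verified quality. They left open the allocation of several tasks with combinatorial qualities or dependencies.

Their work also raises the question of how much of the network's value the requester can keep. Under their mechanism, a requester with one neighbour earns zero, however good and cheap the workers behind that neighbour are. Part of any such loss is due to private costs and would occur without a network. We want to know whether invitations force a further loss.

We answer this question when the requester may randomise and may hire more workers than she finally uses, for example by retrying a task after a poor result. A family $\mathcal F$ lists the sets of outputs that can be used together. We compare the requester's own expected utility with $\alpha V-\beta C$, where $V$ and $C$ are the expected quality and cost of any adaptive policy over the whole reachable network. Without invitations, the best coefficient is $\alpha=\beta(1-e^{-1/\beta})$ for every $\mathcal F$. For individually rational, ex post incentive compatible mechanisms on networks, we prove the following.

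- **For matroids, invitations cost nothing in the worst case.** The same coefficient is attainable on all networks, with no prior and no bound on the depth or the qualities (Theorem 1). For identical tasks, including a single task, it is attainable in dominant strategies (Theorem 2).
- **This holds only for matroids.** Every other family has a strictly smaller coefficient, already on paths (Theorem 3).
- **No positive coefficient works for all families.** This is so even if we only consider projects whose tasks are either done whole or split into subtasks (Theorem 4).

For instance, suppose $\mathcal F$ is a matroid and an optimal policy spends at most half of the quality it produces. Then the requester can keep more than 37% of the optimal welfare of the whole network. The exact fraction (Corollary 1) cannot be improved even for a single task and no invitations.

Our mechanisms pay no referral rewards. Each worker's hiring probability and contract are fixed by her own PoQ and cost report and by the workers before her in breadth-first order. We compute them on simulated qualities, which makes truthful PoQ reports optimal. We then show that a real hiring policy can honour all these probabilities without losing any of the simulated value.

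### 1.1 Related Work

Invitation incentives in auctions were introduced by Li et al. [2017]. Later mechanisms treat several units [Fang et al., 2023] and combinatorial procurement [Guo et al., 2022]. The closest randomised mechanism is that of Zhang et al. [2026], which also uses breadth-first order. It assumes values in $[0,1]$, bounds welfare up to an additive error, and gives the seller zero revenue on paths. For execution uncertainty without networks, Porter et al. [2002] proposed retries and parallel attempts as a research direction. Ex post incentive compatibility is a standard notion when executions interact [Zhao et al., 2015].

The coefficient $\beta(1-e^{-1/\beta})$ comes from robust contracting with one agent. Peng and Tang [2024] found the optimal random linear contract, and they credit Kambhampati, Toikka and Vohra with an independent discovery. Our baseline without invitations combines that contract with Groves payments and is included for comparison. For a publicly known submodular value, Deng et al. [2024] obtain welfare $V/2-C$ with posted prices in any arrival order.

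Our potential function is that of Patton [2025] with an adjustable exponent. It unifies earlier work on online fractional allocation [Feldman et al., 2009; Hathcock et al., 2024]. We also use the capped-value analysis of Pandora's box [Weitzman, 1979; Kleinberg et al., 2016; Singla, 2018] and the envelope argument of Myerson [1981]. Dütting et al. [2026] separate submodular from XOS rewards in online contracting. Our impossibility results differ from online lower bounds because the mechanism sees all reports before it hires anyone.

Section 2 gives the model, Section 3 presents the mechanisms and their limits, and Section 4 concludes. The proofs of the lemmas and propositions are in the appendix.

## 2 The Model

A network consists of a requester $s$ and a finite set $N$ of workers. Worker $i$ has a private type $\theta_i=(f_i,c_i,r_i)$. Her PoQ $f_i$ is a finitely supported distribution on $\mathbb R_{\ge0}$, her cost is $c_i\ge0$, and $r_i$ is her set of neighbours. If hired, she incurs $c_i$ and produces an output of quality $Q_i\sim f_i$, which the requester observes. The $Q_i$ are independent, and nobody observes $Q_i$ in advance. She reports $(f_i',c_i',r_i')$ with $r_i'\subseteq r_i$. The *participants* are the workers reachable from $s$ along reported edges.

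The usable sets of outputs form a known downward-closed family $\mathcal F\subseteq2^N$ that contains a nonempty set. For $w\in\mathbb R_{\ge0}^N$, let
$$v(w)=\max_{T\in\mathcal F}\sum_{i\in T}w_i .$$
Hiring the set $H$ yields $v(Q_H)$, where $Q_H$ equals $Q$ on $H$ and is zero elsewhere.

The family is a *matroid* if, whenever $I,J\in\mathcal F$ and $|J|=|I|+1$, some $j\in J\setminus I$ has $I+j\in\mathcal F$. With $m$ identical tasks, $\mathcal F$ consists of the sets of size at most $m$. With different tasks and known qualifications, it consists of the sets of workers that can be matched to distinct tasks, where the matching is chosen after execution. Both families are matroids.

**Definition 1 (Policy).** A *policy* $A$ hires workers one at a time, each at most once. Its decisions may depend on its coins and on the qualities observed so far. If $H$ is the set it hires, then $V(A)=\mathbb E[v(Q_H)]$ and $C(A)=\mathbb E[\sum_{i\in H}c_i]$. Its welfare is $V(A)-C(A)$.

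We often use the following fact:
$$\text{whether a policy hires } i \text{ is determined by its coins and } Q_{-i}. \tag{1}$$

**Definition 2 (Verified Contract Mechanism).** A *mechanism* maps the participants' reports to a policy over the participants and a payoff $p_i$ for each of them. Payoffs may depend on the coins and the observed qualities. Everyone is risk neutral, with utilities $u_i=p_i-c_i\mathbb I(i\in H)$ and $u_s=v(Q_H)-\sum_ip_i$. Non-participants get zero.

The setting of Zhang et al. [2022] is the case of one task and at most one hire.

**Definition 3 (Incentives).** A mechanism is *ex post incentive compatible* (IC) if truthful reporting, including $r_i'=r_i$, maximises $\mathbb E[u_i]$ at every type profile when the others are truthful. It is *individually rational* (IR) if this expected utility is non-negative. It is *IC and IR in dominant strategies* if both properties hold for all true types and all reports of the others.

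**Definition 4 (Guarantee).** For $\alpha,\beta>0$, a mechanism has the *$(\alpha,\beta)$-guarantee* on a class of networks if, at every truthful profile on such a network,
$$\mathbb E[u_s]\ge\alpha V(A)-\beta C(A)$$
for every policy $A$ over the reachable workers.

The empty policy shows that a guarantee implies weak budget balance (WBB), by which we mean $\mathbb E[u_s]\ge0$ at truthful profiles. Under IR, the guarantee also bounds the mechanism's welfare from below. From now on we fix $\beta>0$ and write
$$a=1-e^{-1/\beta},\qquad \eta=1-\beta a>0 .$$

## 3 The Mechanism

We first determine the best guarantee when no invitations are needed. We then attain it on all networks for matroids, strengthen the incentives for identical tasks, and show what fails for other families.

### 3.1 Without Invitations

A network is a *star* if every participant is adjacent only to $s$. All our impossibility results rest on the next lemma: a requester who profits from a worker over a range of costs must leave her a rent when her cost is zero.

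**Lemma 1.** *Fix an IC and IR mechanism, a participant $i$, a scale $\mu>0$, and the whole type profile except her cost $c_i=z\mu$. Let $x(z)$ be her hiring probability, let $\mu U(z)$ be her expected utility, and put $R(z)=(1-z)x(z)-U(z)$. For every $b\in(0,1)$,*
$$U(0)\ge\int_0^b\frac{R(z)}{(1-z)^2}\,dz. \tag{2}$$
*In particular, if $R(z)\ge\beta(a-z)-\varepsilon$ on $[0,a]$, then*
$$U(0)\ge\eta-\frac{\varepsilon a}{1-a}. \tag{3}$$

Here $\mu R(z)$ equals $\mu x(z)$ minus the expected payoff to $i$.

**Proposition 1.** *For every $\mathcal F$, an IC and IR mechanism with the $(\alpha,\beta)$-guarantee on all stars exists if and only if $\alpha\le\beta a$.*

**Failure on Networks.** The mechanism behind Proposition 1 runs VCG on a random fraction of the quality. Consider one task, the path $s-1-2$, and two workers of quality 1 and cost 0. Worker 1 earns a positive amount when alone and nothing after inviting worker 2. Referral rewards cannot repair this if only one worker may be hired.

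**Proposition 2.** *For one task and $|N|\ge2$, no IC and IR mechanism that always hires at most one worker has the $(\beta a,\beta)$-guarantee on all paths.*

### 3.2 With Invitations

Let $\mathcal F$ be a matroid. For hiring levels $x\ge0$, qualities $q\ge0$ and $t\in[0,1]$, define
$$F_t(x,q)=\min_{0\le y\le q}\{t\,v(q-y)+y\cdot x\},\qquad \Phi(x,q)=\int_0^1\omega(t)F_t(x,q)\,dt,$$
where $\omega(t)=\beta^{-1}e^{(t-1)/\beta}$, so that $\int_0^1\omega=a$. We think of $F_1$ as the value of the fractional hires $x$ and of $\Phi$ as the total payment for them. The function $\Phi$ is concave and Lipschitz in $x$, and $\Phi(0,q)=0$. Let $P_i(x,q)$ be its right derivative in $x_i$.

> **Simulation-based Diffusion Mechanism**
>
> **Input:** a report profile $\theta'$.
>
> 1. Number the participants $1,\dots,n$ by their distance from $s$, breaking ties by a fixed order on $N$.
> 2. For $i=1,\dots,n$ and every vector $q_{<i}$ in the reported supports, define the price
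> $$d_i(u,q_i\mid q_{<i})=P_i\big((x_1,\dots,x_{i-1},u,0,\dots,0),(q_1,\dots,q_i,0,\dots,0)\big),$$
> where $x_j=x_j(q_{<j})$. Let $x_i(q_{<i})$ be the least $u\in[0,1]$ with $\mathbb E_{Q_i\sim f_i'}[d_i(u,Q_i\mid q_{<i})]\le c_i'$.
> 3. With $Q_{<i}$ drawn from the reported PoQs, set
> $$X_i=\mathbb E[x_i(Q_{<i})],\qquad B_i(q_i)=\mathbb E\Big[\int_0^{x_i(Q_{<i})}d_i(u,q_i\mid Q_{<i})\,du\Big].$$
> 4. Under the reported PoQs, find a policy of largest $V$ among those that hire each $i$ with probability exactly $X_i$, and run it. The policy treats any quality outside the reported support as the lowest value in that support.
> 5. Pay $B_i(q_i)/X_i$ to each hired worker $i$, where $q_i$ is her verified quality. Pay the others nothing.
>
> **Output:** the hired set $H$ and the payoffs $p$.

Intuitively, steps 2 and 3 rehearse the allocation in every possible scenario. Each worker sells a fraction of her work at a falling price until the expected price reaches her cost. Step 4 keeps only her average fraction and may execute the work in any order. That step is a finite linear program over mixtures of deterministic policies. We do not claim that it takes polynomial time.

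**Example 1.** Take one task, $\beta=1$ and the path $s-1-2$. Worker 1 produces quality 0 or 1 with equal probability at cost $0.25$. Worker 2 produces quality 1 at cost $0.2$. The price of an output of quality 1 is $1-e^{D-1}$, where $D\le1$ is the fraction of such outputs already bought. Thus $x_1\approx0.307$, while $x_2\approx0.470$ if worker 1 succeeds and $x_2\approx0.777$ otherwise. Hence $X_2\approx0.623$. Hiring the two workers on disjoint events gives expected quality about $0.777$ for expected payoffs of about $0.345$. The requester earns $1-1/e-0.2\approx0.432$. Under the PEV-based Diffusion Mechanism she earns 0.

The analysis needs two lemmas. The first also shows that step 2 is well defined.

**Lemma 2.** *Let $\mathcal F$ be a matroid.*

*(a) $P_i(x,q)$ is non-negative, non-increasing in every coordinate of $x$, right-continuous in $x_i$, and zero when $x_i\ge1$. Deleting a worker $j\ne i$ with $x_j=0$ changes neither $\Phi$ nor $P_i$.*

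*(b) For every set $H$ of workers,*
$$F_1(x,q)-\Phi(x,q)\ge\beta\Big(a\,v(q_H)-\sum_{i\in H}P_i(x,q)\Big).$$

**Lemma 3.** *Let $\mathcal F$ be a matroid, and let each $x_i(Q)\in[0,1]$ be a function of $Q_{-i}$. Some policy $A$ hires each $i$ with probability exactly $\mathbb E[x_i(Q)]$ and has $V(A)\ge\mathbb E[F_1(x(Q),Q)]$.*

**Theorem 1.** *If $\mathcal F$ is a matroid, the Simulation-based Diffusion Mechanism is ex post IC and IR, makes only non-negative payoffs, and has the $(\beta a,\beta)$-guarantee on all networks.*

*Proof.* **Incentive Compatibility.** Fix a participant $i$, and let the others be truthful. A path that uses one of her invitations is longer than her own distance from $s$. Her report therefore changes neither her predecessors nor their order. By Lemma 2(a), it does not change the function $d_i$ either.

Whatever she reports, (1) shows that she is hired with the probability $X_i$ computed from that report, and that this event is independent of $Q_i$. Her expected utility is
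$$\mathbb E_{f_i}[B_i(Q_i)]-c_iX_i=\mathbb E_{Q_{<i}}\Big[\int_0^{x_i(Q_{<i})}\big(\mathbb E_{f_i}[d_i(u,Q_i\mid Q_{<i})]-c_i\big)\,du\Big]. \tag{4}$$
Her report affects only the upper limit. The integrand is non-increasing in $u$, and a truthful report places the limit at the first point where the integrand is non-positive. This maximises the integral for every $Q_{<i}$.

**Individual Rationality.** Under a truthful report, the integrand in (4) is positive below the upper limit. Payoffs are non-negative because $d_i\ge0$.

**Guarantee.** Let everyone be truthful and write $x=x(Q)$. The integral $\int_0^{x_i}d_i\,du$ is the increase in $\Phi$ when coordinate $i$ is raised from 0 to $x_i$. These increases telescope, so the expected total payoff is $\mathbb E[\Phi(x,Q)]$. By Lemma 3,
$$\mathbb E[u_s]\ge\mathbb E[F_1(x,Q)-\Phi(x,Q)].$$
Run any policy $A$ on the same vector $Q$, and let $H$ be the set it hires. By Lemma 2(a), $P_i(x,Q)\le d_i(x_i,Q_i\mid Q_{<i})$. Given $Q_{-i}$, the right side has expectation at most $c_i$ by step 2. Hence (1) gives
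$$\mathbb E\Big[\sum_{i\in H}P_i(x,Q)\Big]\le C(A).$$
Lemma 2(b) now yields $\mathbb E[u_s]\ge\beta(aV(A)-C(A))$. ∎

When costs are bounded relative to quality, the guarantee becomes an exact approximation ratio.

**Corollary 1.** *Let $\rho\in(0,1)$, and let $\lambda>1$ solve $\lambda e^{1-\lambda}=1-\rho$. Suppose $\mathcal F$ is a matroid and some welfare-maximising policy has $C\le\rho V$. With $\beta=1/(\lambda-1)$, the requester's expected utility is at least $1/\lambda$ of the optimal welfare, on every network. No IC, IR and WBB mechanism ensures a larger constant fraction under this condition for every number of workers, even for one task on stars.*

The proof is in Appendix A.6. For $\rho=1/2$ we have $\lambda\approx2.68$.

For every matroid, we can also obtain dominant strategies against the non-redundant benchmark, which generalises the one used by Zhang et al. [2022].

**Corollary 2.** *For every matroid, some mechanism hires in a single round, is IC and IR in dominant strategies, and on every network gives*
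$$\mathbb E[u_s]\ge\beta\sum_{i\in T}\big(a\,\mathbb E[Q_i]-c_i\big)$$
*at truthful profiles, for every set $T\in\mathcal F$ of reachable workers. Its payoffs may be negative.*

*Proof.* Run the mechanism with each $f_i'$ replaced by the point mass at its mean $\mu_i'$. The policy then ignores its observations, so $H$ can be drawn in advance. The function $F_t$ is convex in $q$, being a partial minimum of a jointly convex function over a convex set. Hence $B_i$ is convex. In step 5, replace $B_i$ by a supporting line at $\mu_i'$.

Whatever the others do, a worker with true mean $\mu_i$ then obtains at most $B_i(\mu_i)-c_iX_i$, with equality if she is truthful. By (4) applied to point masses, a truthful report maximises this bound and makes it non-negative. Finally, $\mathbb E[v(Q_H)]\ge\mathbb E[v(\mu_H)]$ by Jensen's inequality, so the guarantee follows from Theorem 1 for point masses. ∎

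### 3.3 Identical Tasks

For $m$ identical tasks we can have dominant strategies and the adaptive benchmark together. Let $\phi(u)=\max\{0,1-e^{(u-1)/\beta}\}$, so that $\phi(0)=a$.

For each task $k$, the mechanism keeps a step function $M_k:[0,1)\to\mathbb R_{\ge0}$. Each point of $[0,1)$ represents one possible run, and $M_k$ records the best output for task $k$ in that run. For $\ell>0$, let $D_k(\ell)$ be the measure of $\{M_k\ge\ell\}$, and put
$$S_k=\int_0^\infty\big(a-\phi(D_k(\ell))\big)\,d\ell .$$

> **Sequential Diffusion Mechanism**
>
> **Input:** a report profile $\theta'$.
>
> Set every $M_k$ to zero and draw $z$ uniformly from $[0,1)$. For each participant $i$, in the same order as before:
>
> 1. Choose the first task $k$ with the smallest $S_k$.
> 2. Sort $[0,1)$ by increasing $M_k$, breaking ties by position. Let $u(z')$ be the measure of the points before $z'$.
> 3. Put $d_i(u,q)=\int_0^q\phi(D_k(\ell)+u)\,d\ell$. Let $x_i$ be the least $u\in[0,1]$ with $\mathbb E_{f_i'}[d_i(u,Q_i)]\le c_i'$.
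> 4. If $u(z)<x_i$, hire $i$, observe $q_i$ and pay her $d_i(u(z),q_i)$. Otherwise pay her nothing and sample $q_i$ from $f_i'$.
> 5. For every $z'$ with $u(z')<x_i$, replace $M_k(z')$ by $\max\{M_k(z'),q_i\}$.
>
> **Output:** the hired set $H$ and the payoffs $p$.

Intuitively, the runs with the worst current output offer the most generous contracts. A sampled quality never changes $M_k(z)$, so $M_k(z)$ is always the best real output for task $k$.

**Theorem 2.** *For $m\ge1$ identical tasks, the Sequential Diffusion Mechanism is IC and IR in dominant strategies and has the $(\beta a,\beta)$-guarantee on all networks. For all reports and all realisations, the payoffs are non-negative and $u_s\ge(1-a)v(Q_H)$.*

*Proof.* **Incentive Compatibility and Individual Rationality.** The contract $d_i(u(z),\cdot)$ depends only on $z$ and on the reports and the observed or sampled qualities of $i$'s predecessors. Her report cannot change it. If she is truthful, she is hired exactly when its expected payoff exceeds her cost.

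**Budget Balance.** If $\ell\le M_k(z)$, all points with $M_k<\ell$ come before $z$. Then $D_k(\ell)+u(z)\ge1$, and level $\ell$ adds nothing to the payoff. Thus
$$0\le d_i(u(z),q_i)\le a\,(q_i-M_k(z))^+ .$$
Summing over the hired workers, the total payoff is at most the final value of $a\sum_kM_k(z)$, which is at most $a\,v(Q_H)$.

**Guarantee.** Let everyone be truthful. Given $z$ and $q_{<i}$, the quality $q_i$ has law $f_i$ whether it is observed or sampled. So the vector $q$ has law $\prod_if_i$ and is independent of $z$. The functions $M_k$ depend on $z$ only through $q$. We may therefore fix $q$ and average over $z$, which makes each $u(z)$ uniform.

Step 5 changes $D_k(\ell)$ to $\min\{1,D_k(\ell)+x_i\}$ for $\ell\le q_i$ and leaves the other levels unchanged. The average payoff to $i$ is $\int_0^{x_i}d_i(u,q_i)\,du$, which equals the increase in $\int_0^\infty\int_0^{D_k(\ell)}\phi(u)\,du\,d\ell$. The average of $M_k(z)$ is $\int_0^\infty D_k(\ell)\,d\ell$. For $D\in[0,1]$ we have
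$$D-\int_0^D\phi(u)\,du=\beta\big(a-\phi(D)\big).$$
Hence $\mathbb E[u_s]\ge\beta\,\mathbb E[\sum_kS_k]$, where the $S_k$ take their final values.

Call $g_i=aq_i-d_i(x_i,q_i)\ge0$ the score of $i$. Just after her step,
$$g_i=\int_0^{q_i}\big(a-\phi(D_k(\ell))\big)\,d\ell\le S_k .$$
So each worker raises a smallest $S_k$ to at least her score, and no $S_k$ ever decreases. For every $b>0$, the number of tasks that end with $S_k\ge b$ is therefore at least $\min\{m,|\{i:g_i\ge b\}|\}$. Integrating over $b$ gives $\sum_kS_k\ge\sum_{i\in T}g_i$ whenever $|T|\le m$. Thus, for every set $H$,
$$\sum_kS_k\ge a\,v(q_H)-\sum_{i\in H}d_i(x_i,q_i).$$
Let $H$ be the set hired by a policy $A$ run on $q$. Since $\mathbb E[d_i(x_i,q_i)\mid q_{-i}]\le c_i$, fact (1) shows that the right side has expectation at least $aV(A)-C(A)$. ∎

### 3.4 Beyond Matroids

The next two results cover all IC and IR mechanisms, including those with referral rewards, fines and redundant hires. Their proofs use only deterministic qualities and benchmark policies that hire a fixed usable set. They therefore apply to the weaker benchmark of Corollary 2 as well.

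**Theorem 3.** *If $\mathcal F$ is not a matroid, there is an $\alpha<\beta a$ such that no IC and IR mechanism has the $(\alpha,\beta)$-guarantee on all paths. Consequently, an IC and IR mechanism with the $(\beta a,\beta)$-guarantee on all networks exists if and only if $\mathcal F$ is a matroid.*

*Proof.* A downward-closed family is a matroid as soon as the exchange condition holds for all pairs with $|I\setminus J|=1$ and $|J\setminus I|=2$ [Schrijver, 2003, Chapter 39]. So there are $I,J\in\mathcal F$ with $|I|=k$, $|J|=k+1$ and $J\setminus I=\{j_1,j_2\}$, such that $I+j_1\notin\mathcal F$ and $I+j_2\notin\mathcal F$.

Number the members of $I$ as $1,\dots,k$. Consider the path $s-1-\dots-k-j_1-j_2$ and its prefixes, with all qualities equal to 1. Suppose a mechanism has the $(\alpha,\beta)$-guarantee with $\alpha\le\beta a$, and put $\varepsilon_0=(k+1)(\beta a-\alpha)$. Every policy on these paths has $V\le k+1$, so
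$$\mathbb E[u_s]\ge\beta(aV-C)-\varepsilon_0 .$$

**(i) The workers in $I$ use up the slack.** Let $U_h$ be the expected utility of worker $h$ when the path ends at her and all costs are zero. On any longer path where workers $1,\dots,h$ have cost zero, she is paid at least $U_h$ in expectation, since she could decline to invite. Put $\varepsilon_h=\varepsilon_0+\sum_{i\le h}(\eta-U_i)$.

Let the path end at $h$, with $c_h=z$ and the other costs zero. Comparing with the policy that hires everyone gives
$$\beta(ah-z)-\varepsilon_0\le\mathbb E[u_s]\le h-1-\sum_{i<h}U_i+R_h(z),$$
where $R_h$ is the function of Lemma 1 with $\mu=1$. Hence $R_h(z)\ge\beta(a-z)-\varepsilon_{h-1}$. By (3), $\varepsilon_h\le\varepsilon_{h-1}/(1-a)$. Thus $\varepsilon_k\le\varepsilon$, where $\varepsilon=\varepsilon_0/(1-a)^k$.

**(ii) The last two workers need two rents for one unit of quality.** On the full path, the value is at most $k+1$, and it is at most $k$ unless both $j_1$ and $j_2$ are hired. Give $j_1$ cost $z$ and everyone else cost zero. Comparing with the policy that hires $J$ gives
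$$R_{j_1}(z)-\mathbb E[u_{j_2}]\ge\beta(a-z)-\varepsilon. \tag{5}$$
By IR and (3), worker $j_1$ obtains at least $\eta-\varepsilon a/(1-a)$ when all costs are zero. The same argument applies to $j_2$. At $z=0$, inequality (5) then gives
$$\beta a-\varepsilon\le1-2\eta+\frac{2\varepsilon a}{1-a}.$$
This means $\varepsilon\ge\eta(1-a)/(1+a)$, and so
$$\alpha\le\beta a-\frac{\eta(1-a)^{k+1}}{(1+a)(k+1)}.$$
This proves the first claim. The second follows from it and Theorem 1. ∎

The loss can be much larger than this gap. A *task hierarchy* is a rooted tree of tasks, with one worker for each task below the root. The output for a task supersedes the outputs for all tasks below it. The usable sets are therefore the antichains of the tree. By Proposition 1, every task hierarchy admits the $(\beta a,\beta)$-guarantee on stars.

**Theorem 4.** *For all $\alpha,\beta>0$, there is a task hierarchy for which no IC and IR mechanism has the $(\alpha,\beta)$-guarantee on all tree networks.*

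*Proof.* Let $\delta=\min\{1/2,\alpha/(2\beta)\}$, choose an integer $K>4/(\alpha\delta)$, and put $\Delta=K^24^K$. Take the complete $\Delta$-ary tree of depth $K$, with $s$ at the root. A worker $i$ at depth $\ell$ has the deterministic quality $w_i=(\Delta(1-\delta))^{-\ell}$.

We draw a random instance. Independently for each worker, let $z_i=0$ with probability $1-\delta$, and spread the remaining probability over $(0,\delta]$ with density $(1-\delta)/(1-z)^2$. Her cost is $z_iw_i$. Call her *open* if $z_i=0$ and *closed* otherwise. The requester and the open workers are linked to all their children. Closed workers are linked to none of theirs.

**(i) The benchmark is large.** The participants at each depth have expected total quality $1/(1-\delta)$. The closed participants form an antichain. Hiring them gives $\mathbb E[V]\ge K\delta$ and $C\le\delta V$. The guarantee would therefore imply, on average over instances,
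$$\mathbb E[u_s]\ge(\alpha-\beta\delta)K\delta\ge\alpha K\delta/2>2 .$$

**(ii) Rents cancel the gains from closed workers.** Let $Y$ be the largest total quality of an antichain of open participants. Then
$$u_s\le Y+\sum_{i\text{ participant}}\big(w_i\,\mathbb I(i\text{ is closed and hired})-p_i\big).$$
Fix $i$ and condition on all draws outside her subtree. These determine whether she participates, and we suppose that she does. Let $R$ and $U$ be the functions of Lemma 1, with $\mu=w_i$, for the profile in which she has no links to her children.

If she is closed, her term in the sum has expectation $w_iR(z_i)$. If she is open, she could invite none of her children and obtain $w_iU(0)$, so her term has expectation at most $-w_iU(0)$. By (2), her term has overall expectation at most
$$(1-\delta)\,w_i\Big(\int_0^\delta\frac{R(z)}{(1-z)^2}\,dz-U(0)\Big)\le0 .$$
Thus $\mathbb E[u_s]\le\mathbb E[Y]$.

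**(iii) The open workers are worth little.** For an open participant at depth $\ell$, let $Y_\ell$ be the largest quality of an antichain of open participants in her subtree, divided by her own quality. Treat $s$ as an open node of quality 1, so that $Y\le Y_0$. Then $Y_K=1$ and $Y_\ell=\max\{1,Z_\ell\}$, where $Z_\ell$ is an average of $\Delta$ independent terms. Each term is zero with probability $\delta$ and is otherwise a copy of $Y_{\ell+1}/(1-\delta)$.

By induction these terms lie in $[0,2^K]$. So $Z_\ell$ has mean $\mathbb E[Y_{\ell+1}]\ge1$ and standard deviation at most $2^K/\sqrt\Delta=1/K$. It follows that
$$\mathbb E[Y_\ell]\le\mathbb E[Z_\ell]+\mathbb E\big|Z_\ell-\mathbb E[Z_\ell]\big|\le\mathbb E[Y_{\ell+1}]+1/K .$$
Hence $\mathbb E[u_s]\le\mathbb E[Y_0]\le2$, which contradicts (i). ∎

## 4 Conclusion

With randomisation and redundant hiring, ex post incentives to invite preserve the requester's best guarantee of the form $\alpha V-\beta C$ exactly when the usable outputs form a matroid. For task hierarchies, they can rule out any given guarantee of that form.

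Several questions remain. We do not know whether dominant strategies can meet the adaptive benchmark for every matroid. Our workers are indifferent about inviting, and strict incentives may have a price. Finally, our optimality claims concern the requester's utility, so the best guarantee for welfare alone may be higher.

## A Appendix

### A.1 Proof of Lemma 1

IC gives $U(z')\ge U(z)-(z'-z)x(z)$ for all $z,z'\ge0$. So $U$ is convex and 1-Lipschitz, with $U'=-x$ almost everywhere. The derivative of $U(z)/(1-z)$ is then $-R(z)/(1-z)^2$ almost everywhere. The integral in (2) therefore equals $U(0)-U(b)/(1-b)$, and IR gives (2). Inequality (3) follows by taking $b=a$ in
$$\int_0^b\frac{b-z}{(1-z)^2}\,dz=\ln\frac1{1-b}-b,\qquad\int_0^b\frac{dz}{(1-z)^2}=\frac b{1-b}. \tag{6}$$
∎

### A.2 Proof of Proposition 1

**Necessity.** Suppose $\alpha>\beta a$, and choose $b\in(a,1)$ with $\beta b\le\alpha$. Take a single participant with a usable output of quality 1 and cost $z$. Then $R(z)=\mathbb E[u_s]\ge\beta(b-z)$. By (2) and (6),
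$$\beta b\le R(0)\le1-U(0)\le1-\beta\ln\frac1{1-b}+\beta b .$$
This gives $b\le a$, a contradiction.

**Sufficiency.** Draw $\xi\in[0,a]$ with density $\beta/(1-\xi)$, as in Peng and Tang [2024]. Under the reports, let $A_\xi$ attain $W(\xi)=\max_A\{\xi V(A)-C(A)\}$, and let $W_{-i}(\xi)$ be the same maximum without worker $i$. Run $A_\xi$ and pay every participant $i$
$$\xi\,v(Q_H)-\sum_{j\in H\setminus\{i\}}c_j'-W_{-i}(\xi).$$
Suppose the others are truthful and her report leads to a policy $A$. Her expected utility is $\xi V(A)-C(A)-W_{-i}(\xi)$, evaluated at the true types. Truthful reporting maximises it and yields $W(\xi)-W_{-i}(\xi)\ge0$.

Let $T\subseteq H$ be a usable set attaining $v(Q_H)$, and put $g_i=\mathbb E[\xi Q_i\mathbb I(i\in T)-c_i\mathbb I(i\in H)]$. Then $\sum_ig_i=W(\xi)$. A policy can imitate $A_\xi$ while sampling $Q_i$ instead of hiring $i$. As $\mathcal F$ is downward closed, this shows $W_{-i}(\xi)\ge W(\xi)-g_i$.

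The workers' expected utilities thus sum to at most $W(\xi)$, which leaves the requester at least $(1-\xi)V(A_\xi)$. The function $W$ is convex, $W(0)=0$, and $V(A_\xi)$ is a subgradient at $\xi$. Averaging over $\xi$ gives
$$\mathbb E[u_s]\ge\beta\int_0^aV(A_\xi)\,d\xi=\beta W(a).$$
∎

### A.3 Proof of Proposition 2

Suppose such a mechanism exists. Take the path $s-1-2$ with deterministic qualities $1$ and $L$. Write $x_i(c_1,c_2)$ for the hiring probabilities and $\bar u_i(c_1,c_2)$ for the expected utilities. By (3), worker 1 obtains at least $\eta$ when she is alone and has cost zero. Hence $\bar u_1(0,0)\ge\eta$.

Since at most one worker is hired,
$$\mathbb E[u_s]=(1-c_1)x_1-\bar u_1+(L-c_2)x_2-\bar u_2 .$$
For $c_1\in\{0,1\}$, apply (3) to worker 2 with $\mu=L$ and $\varepsilon=(1-c_1)/L$. This gives
$$\bar u_2(c_1,0)\ge\eta L-(1-c_1)\frac a{1-a}.$$
At costs $(1,0)$, the guarantee requires $(1-\eta)L\le L-\eta L-\bar u_1(1,0)$. So $\bar u_1(1,0)\le0$. Worker 1 with cost 1 could report cost 0, and therefore $x_1(0,0)\ge\bar u_1(0,0)\ge\eta$. Thus $x_2(0,0)\le1-\eta$. At costs $(0,0)$, the guarantee now requires
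$$(1-\eta)L\le1+(1-\eta)L-\eta L+\frac a{1-a}.$$
This fails for $L>1/(\eta(1-a))$. ∎

### A.4 Proof of Lemma 2

**(a)** The greedy algorithm gives $v(w)=\int_0^\infty\operatorname{rank}\{i:w_i\ge\ell\}\,d\ell$. Matroid rank is submodular, so
$$v(w\vee w')+v(w\wedge w')\le v(w)+v(w'),$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

Fix $t$ and $q$, and write $L(y,x)=t\,v(q-y)+y\cdot x$. We use the argument of Topkis [1978]. Let $x\le x'$, let $y$ minimise $L(\cdot,x)$, and let $y'$ minimise $L(\cdot,x')$. Then
$$L(y\wedge y',x')-L(y',x')\le L(y\wedge y',x)-L(y',x)\le L(y,x)-L(y\vee y',x)\le0 .$$
So $y\wedge y'$ minimises $L(\cdot,x')$. With $x=x'$, this shows that the compact set of minimisers has a least element $y^t(x)$. With $x\le x'$, it shows that $y^t(x')\le y^t(x)$.

The function $F_t$ is a minimum of affine functions of $x$ over a compact set. Its right derivative in $x_i$ is the smallest $y_i$ among the minimisers, namely $y_i^t(x)$. By dominated convergence,
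$$P_i(x,q)=\int_0^1\omega(t)\,y_i^t(x)\,dt .$$
This is non-negative and non-increasing in $x$. It is right-continuous in $x_i$ because it is the right derivative of a concave function.

If $x_i\ge1$, setting $y_i$ to zero cannot increase $L$, so $P_i=0$. If $x_j=0$, we may take $y_j=q_j$, which has the same effect as deleting $j$.

**(b)** The map $t\mapsto F_t$ is concave and Lipschitz, and $F_0=0$. It has supergradient $v(q-y^t)$ at $t$, which is thus its derivative almost everywhere. Integration by parts gives
$$F_1-\Phi=\beta\int_0^1\omega(t)\,v(q-y^t)\,dt .$$
A usable subset of $H$ attaining $v(q_H)$ shows that $v(q-y^t)\ge v(q_H)-\sum_{i\in H}y_i^t$. Integrating against $\omega$ proves the claim. ∎

### A.5 Proof of Lemma 3

Put $X_i=\mathbb E[x_i(Q)]$, and let $h(A)$ be the vector of hiring probabilities of a policy $A$. Every policy is a mixture of finitely many deterministic ones. Linear programming duality gives
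$$\max_{A:\,h(A)\le X}V(A)=\min_{\gamma\ge0}\Big\{\max_A\big[V(A)-\gamma\cdot h(A)\big]+\gamma\cdot X\Big\}. \tag{7}$$
Fix $\gamma\ge0$. Let $\sigma_i$ be the least $\sigma\ge0$ with $\mathbb E[(Q_i-\sigma)^+]\le\gamma_i$. Equality holds if $\sigma_i>0$. Put $\kappa_i=\min\{Q_i,\sigma_i\}$.

We use the index policy for matroids [Singla, 2018]. Worker $i$ has label $\sigma_i$ before she is hired and label $\kappa_i$ afterwards. Start with $T=\emptyset$ and repeat the following steps.

1. Among the workers $i\notin T$ with $T+i\in\mathcal F$, choose one with the largest positive label. Stop if there is none.
2. Hire her if she has not yet been hired.
3. Add her to $T$ unless her label has just decreased.

Labels are upper bounds on $\kappa$, and a worker is added only when her label equals $\kappa_i$. So $T$ is built by the greedy algorithm for the weights $\kappa$, and $\sum_{i\in T}\kappa_i=v(\kappa)$. Every hired worker with $Q_i>\sigma_i$ is added at once. Hence
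$$\sum_{i\in T}Q_i-\sum_{i\in H}(Q_i-\sigma_i)^+=v(\kappa).$$
Only workers with $\sigma_i>0$ are hired. Taking expectations and using (1), this policy satisfies $V(A)-\gamma\cdot h(A)\ge\mathbb E[v(\kappa)]$.

Now take $y=Q-\kappa$ in the definition of $F_1$. Since $x_i(Q)$ is independent of $Q_i$,
$$\mathbb E[F_1(x(Q),Q)]\le\mathbb E[v(\kappa)]+\sum_iX_i\,\mathbb E[(Q_i-\sigma_i)^+]\le\mathbb E[v(\kappa)]+\gamma\cdot X .$$
As $\gamma$ was arbitrary, (7) gives a policy $A$ with $h(A)\le X$ and $V(A)\ge\mathbb E[F_1(x(Q),Q)]$.

After $A$ stops, hire each remaining worker $i$ with probability $(X_i-h_i(A))/(1-h_i(A))$, skipping those with $h_i(A)=1$. The hiring probabilities become exactly $X$, and the value does not decrease. ∎
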